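# The Tight Approximation Ratio of Stochastic Greedy for Isotropic Bayesian A-Optimal Design over $p$-Systems at Fixed Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian A-optimal design is a standard example of subset selection with a non-submodular objective. Under matroid and $p$-system constraints, the known guarantees of greedy algorithms for this problem decay polynomially, and it was unclear whether any decay is necessary. This work determines the worst case for an isotropic prior and normalized observations. For every fixed signal-to-noise ratio, integer $p\ge1$ and distribution of step accuracies, the stochastic greedy algorithm has worst-case ratio $(1+o(1))\ln\ln k/\ln k$ over $p$-systems of rank at most $k$. This improves the known dependence on the rank exponentially. It also shows that even exact greedy has no constant guarantee on partition matroids, however small the signal-to-noise ratio is.

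## 1 Introduction

Bayesian A-optimal design asks for a feasible set of noisy linear observations that reduces the total variance of an unknown parameter as much as possible. The objective is monotone but not submodular. Its submodularity ratio $\gamma$ is nevertheless at least $1/(1+s)$, where $s$ is the signal-to-noise ratio (SNR) of one observation [Harshaw *et al.*, 2019]. Under a size constraint, greedy selection therefore has a constant guarantee for every fixed $s$.

Much less is known under more general constraints. Qian *et al.* [2018], extending the model of Hassidim and Singer [2017], analyzed STOCHASTIC-GENERAL-GREEDY, whose steps attain a random fraction, with mean $\mu$, of the best feasible gain. For a $p$-system they proved the ratio $\alpha^2\mu/(p+\alpha^2\mu)$, where $\alpha$ is the element-wise submodularity ratio. For an isotropic prior and a normalized observation matrix $X$, they also proved $\alpha\ge(1+\kappa)^{-2}$, where $\kappa=s\,\sigma_1^2(X)$ and $\sigma_1$ is the largest singular value. The resulting guarantee is of order $\mu/(p(1+\kappa)^4)$.

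Other analyses also give polynomially small bounds. Exact greedy attains $\alpha/(p+\alpha)$ on an intersection of $p$ matroids [Chamon *et al.*, 2020], but $\alpha$ can be $O(1/\kappa)$ (Remark 1). On a matroid of rank $k$, it attains $\Omega(k^{-1/2})$ for fixed $\gamma$ [Gatmiry and Gomez-Rodriguez, 2018]. Feldman and Ward [2026] showed that no constant is possible for general functions with $\gamma<1$, and Zhang *et al.* [2026] showed that $k^{-1/2}$ is the right order for that class. These negative results concern arbitrary set functions, so they leave the ratio for experimental design open. The tight examples of Mussmann [2026] do concern design, but they measure the remaining variance under a size constraint.

We determine how far the guarantee of Qian *et al.* can be improved in their design model, that is, with an isotropic prior and normalized observations. The main results are:

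- For monotone subadditive functions with fixed $\gamma$, $p$ and $\mu$, STOCHASTIC-GENERAL-GREEDY attains $(1-o(1))\ln\ln k/\ln k$. The A-optimality objective at fixed SNR is such a function (**Theorems 1 and 3**).
- For every fixed $s>0$, integer $p\ge1$ and accuracy distribution, there are design instances that match this bound, including its leading constant. In terms of $\kappa$, the worst-case ratio is likewise $(1+o(1))\ln\ln\kappa/\ln\kappa$ (**Theorems 2 and 3**).
- For fixed $s$, integer $p$, and $k$ at least a suitable polynomial in $p/\mu$, the reciprocal of the worst-case ratio is $\Theta\big(\frac p\mu+\frac{\ln k}{\ln(2+(\mu/p)\ln k)}\big)$ (**Theorem 4**).
- In dimension $d\ge5$, with integer $p$ and unrestricted rank, the worst-case ratio is at most $6/(d-4)$, while an arbitrary basis already attains $1/\max\{d,p\}$ (**Theorem 5**).

Thus the leading term does not depend on the SNR, on $p$, or on the accuracy of the steps. The negative results are specific to greedy selection. On a matroid, other algorithms have constant ratios for fixed $s$ [Chen *et al.*, 2018; Thiery and Ward, 2022].

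## 2 Preliminaries

Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. Write $f_S(T)=f(S\cup T)-f(S)$. We call $f$ *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. It has *submodularity ratio at least $\gamma$* if $\gamma f_S(T)\le\sum_{v\in T}f_S(v)$ for all disjoint $S,T$ [Das and Kempe, 2011]. The ratio $\alpha$ is the minimum of $f_S(v)/f_T(v)$ over $S\subseteq T$ and $v\notin T$.

An independence system $(V,\mathcal I)$ is a *$p$-system* if, within any subset of $V$, the sizes of the maximal independent sets (its *bases*) differ by a factor of at most $p$. Its *rank* is the largest size of an independent set. We write $OPT=\max_{S\in\mathcal I}f(S)$ and assume $OPT>0$.

**Definition 1** (Design Instance). *The parameter $\theta\in\mathbb R^d$ has prior $\mathcal N(0,\beta^{-2}I)$. Each item is a unit column of $X\in\mathbb R^{d\times n}$. Selecting it reveals its inner product with $\theta$, plus independent $\mathcal N(0,\delta^2)$ noise. The objective is the reduction in the trace of the covariance of $\theta$. We set $s=(\beta\delta)^{-2}$ and $\kappa=s\,\sigma_1^2(X)$.*

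We multiply the objective by $\beta^2$ and the columns by $\sqrt s$. From now on, every item is a vector $x_v$ with $\|x_v\|^2=s$, and

$$f(S)=\operatorname{tr}(I-P_S),\qquad P_S=(I+\Sigma_S)^{-1},\qquad \Sigma_S=\sum\nolimits_{v\in S}x_vx_v^T .$$

For $v\notin S$, the Sherman–Morrison formula gives

$$f_S(v)=\frac{\|P_Sx_v\|^2}{1+x_v^TP_Sx_v}.\tag{1}$$

We need three known facts. The first is a case of the trace inequality of Rotfel'd [1969], and the second is due to Harshaw *et al.* [2019].

**Lemma 1.** *In a design instance, (a) $f$ is subadditive; (b) $f$ has submodularity ratio at least $1/(1+s)$; (c) $f(S)\le\sum_{i=1}^d\min\{1,(\Sigma_S)_{ii}\}$.*

*Proof.* For disjoint $S,T$, we have $f(S\cup T)=\operatorname{tr}(\Sigma_SP_{S\cup T})+\operatorname{tr}(\Sigma_TP_{S\cup T})$. Part (a) follows from $P_{S\cup T}\preceq P_S,P_T$ and monotonicity. If $Y$ has columns $x_v$ for $v\in T$, then

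$$f_S(T)=\operatorname{tr}\big((I+Y^TP_SY)^{-1}Y^TP_S^2Y\big)\le\sum_{v\in T}\|P_Sx_v\|^2\le(1+s)\sum_{v\in T}f_S(v),$$

which is (b). Part (c) follows from $(P_S)_{ii}\ge1/(1+(\Sigma_S)_{ii})$. □

**Algorithm 1** STOCHASTIC-GENERAL-GREEDY [Qian *et al.*, 2018]

**Input:** $(V,\mathcal I)$ and a distribution $\mathcal D$ on $(0,1]$ with mean $\mu$

1. Set $S=\emptyset$.
2. Let $U=\{v\notin S: S\cup v\in\mathcal I\}$. If $U=\emptyset$, return $S$.
3. Draw $\xi\sim\mathcal D$, independently of the past.
4. Add to $S$ any $v^*\in U$ with $f_S(v^*)\ge\xi\max_{v\in U}f_S(v)$, and go to line 2.

A *choice rule* specifies the item in line 4, without access to future samples. Exact greedy is the case $\xi\equiv1$.

**Definition 2** (Worst-Case Ratios). *Given $s$, $p$ and $\mathcal D$, let $\rho_{\rm rank}(k)$ be the infimum of $\mathbb E[f(S)]/OPT$ over all choice rules and all design instances with SNR $s$ and a $p$-system constraint of rank at most $k$. Define $\rho_{\rm spec}(\kappa)$ and $\rho_{\rm dim}(d)$ in the same way, replacing the bound on the rank by $s\,\sigma_1^2(X)\le\kappa$ and by dimension at most $d$, respectively.*

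## 3 Subadditive Functions

This section proves the positive result, Theorem 1. An analysis through $\alpha$ compares each optimal item with the final solution, by which time its gain may have grown greatly. We instead divide the optimum into a few groups and compare each group with an earlier solution.

Let $S_0,\dots,S_\tau=S$ be the successive solutions, and let $U_0\supseteq\dots\supseteq U_\tau=\emptyset$ be the corresponding sets in line 2. Put

$$G_t=\max_{v\in U_t}f_{S_t}(v),\qquad H_t=\min_{t'\le t}G_{t'},$$

with $G_t=0$ for $t\ge\tau$. Fix an optimal set $O$. For $o\in O$, let $t(o)$ be the last $t$ with $o\in U_t$. The next lemma applies the charging argument of Fisher *et al.* [1978] to the running minimum $H_t$.

**Lemma 2.** $\mathbb E\big[\sum_{o\in O}H_{t(o)}\big]\le\frac p\mu\,\mathbb E[f(S)]$.

*Proof.* Since $S_t$ is a basis of $V\setminus U_t$, we have $|O\setminus U_t|\le pt$. For $y\ge0$, the indices at which $H$ exceeds $y$ form an initial segment $\{0,\dots,t-1\}$. The number of $o$ with $H_{t(o)}>y$ is then $|O\setminus U_t|\le pt$. Integrating over $y$ gives

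$$\sum\nolimits_oH_{t(o)}\le p\sum\nolimits_tH_t\le p\sum\nolimits_tG_t .$$

The sample drawn at $S_t$ is independent of $G_t$, so $\mathbb E[f(S)]\ge\mu\,\mathbb E[\sum_tG_t]$. □

**Theorem 1.** *Let $f$ be monotone and subadditive with submodularity ratio at least $\gamma>0$, and let the constraint be a $p$-system of rank at most $k$. For every real $R>1$ and integer $m\ge1$,* STOCHASTIC-GENERAL-GREEDY *satisfies*

$$\mathbb E[f(S)]\ge\frac{1-K/(\gamma R^m)}{m+pR/(\gamma\mu)}\cdot OPT$$

*with $K=k$. For a design instance, one may take $\gamma=1/(1+s)$ and $K=\min\{k,1+\kappa\}$.*

*Proof.* We first show that $|O|G_0\le K\cdot OPT$. For $K=k$, this follows from $G_0\le OPT$. In a design instance, $\Sigma_O$ has trace $s|O|$ and eigenvalues at most $\kappa$. Hence $OPT\ge s|O|/(1+\kappa)$, while $G_0\le s$.

For $0\le j<m$, let

$$O_j=\{o\in O: G_0R^{-j-1}<H_{t(o)}\le G_0R^{-j}\},$$

and let $O_m$ contain the remaining items of $O$. For $0\le j\le m$, let $t_j$ be the first time with $G_{t_j}\le G_0R^{-j}$. If $o\in O_j$, then $t_j\le t(o)$. Thus $o\in U_{t_j}$ and $f_{S_{t_j}}(o)\le G_0R^{-j}$. Monotonicity and the submodularity ratio give

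$$f(O_j)\le f(S_{t_j})+|O_j|\,G_0R^{-j}/\gamma .$$

We sum over $j$, using subadditivity, $S_{t_0}=\emptyset$, and $G_0R^{-j}<RH_{t(o)}$ for $o\in O_j$ with $j<m$. This yields

$$OPT\le m f(S)+\frac R\gamma\sum_{o\in O}H_{t(o)}+\frac{K}{\gamma R^m}\,OPT .$$

Taking expectations and applying Lemma 2 completes the proof. □

**Remark 1.** *A better estimate of $\alpha$ could not give this result. For an integer $N\ge1/(2s)$, take $N+1$ copies of $x=(\sqrt{s-1/(2N)},\,1/\sqrt{2N})$ and $N$ copies of its reflection in the first axis. After $N$ copies of $x$ are selected, the last copy has gain at most $1/(sN^2)$. After the reflections are selected too, its gain is at least $1/(8N(1+s))$. Since $sN\le\kappa\le3sN$, we get $\alpha\le24(1+s)/\kappa$ for arbitrarily large $\kappa$.*

## 4 Hard Instances

In this section we construct design instances on which every group in the preceding proof is worth about as much as the whole greedy solution. The result is Theorem 2.

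The mechanism comes from regression with an intercept. An observation $(1,w)$ has very small gain when $w$ equals the weighted mean of the covariates observed so far. *Guides* move this mean through points $u_1,\dots,u_m$ on different coordinate axes, while revealing almost nothing about the slopes. When the mean is at $u_j$, the valuable *targets* located there look useless, and greedy excludes them by taking *decoys*.

Excluding an item before it becomes valuable is also the idea behind the example of Feldman and Ward [2026]. Their function is not subadditive, so it cannot be realized by a design instance.

**Parameters.** Fix $s>0$, a distribution $\mathcal D$, positive integers $p,m,q,C$, and an integer $R\ge2^{26}qC$. The constants are not optimized. For $j\ge0$, set

$$J=\lceil1/\mu\rceil,\quad W=\lceil8(1+s)^3/s\rceil,\quad \varepsilon=\frac1{3mC},\quad L_j=\frac{2^jR}{\varepsilon},\quad \omega_j=\sqrt{\varepsilon/L_j},$$

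$$N=2^{14}pJW^2L_0^6,\qquad g_j=\frac1{WNL_0^4R^j}.$$

In $\mathbb R^m$, let $u_0=0$. For $1\le j\le m$, let $u_j=\omega_je_j$ and $w_j=2u_j-u_{j-1}$. Then $\|w_j\|^2\le6\omega_j^2\le1$.

**Vectors.** The space is the orthogonal sum of a line spanned by a unit vector $z$ and $q+m+1$ *blocks*. There are $q$ *wide* blocks, each a copy of $\mathbb R\times\mathbb R^m$. The other blocks are lines spanned by unit vectors $b_0,\dots,b_m$. Each item has the form

$$x=\zeta z\pm c,\qquad\zeta=\sqrt{s-\|c\|^2},$$

where its *base vector* $c$ lies in one block. Thus $\|x\|^2=s$. The base vectors are as follows, for $1\le j\le m$ and $1\le l\le J$.

| Type | Base vector | Number of copies |
|---|---|---|
| starter | $b_0/\sqrt N$ | $N$ |
| guide of phase $0$ | $L_0^2\sqrt{g_0}\,(1,0)$ | $(L_0-1)WN$ per wide block |
| guide of phase $j$ | $64(\sqrt{g_j}/\omega_j)(1,w_j)$ | $\varepsilon/(2^{13}g_j)$ per wide block |
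| target of phase $j$ | $(\sqrt{g_j}/\omega_j)(1,u_j)$ | $C/g_j$ per wide block |
| decoy of phase $j$, level $l$ | $2^{13}\sqrt{lg_{j+1}/J}\;b_j$ | specified below |

The numbers of guides are even integers, and the numbers of targets are multiples of $p$. Starters have $\|c\|^2=1/N\le\min\{1,s\}/4$, and guides of phase $0$ have $\|c\|^2=1/(WN)$. All other base vectors satisfy

$$\|c\|\le L_0\sqrt{g_0}/4<1/\sqrt{WN}.\tag{2}$$

Indeed, for guides and targets, $\|c\|^2\le2^{13}g_jL_j/\varepsilon\le2^{14}g_0L_0^2/R^2$. For decoys, $\|c\|^2\le g_0$.

**Constraint.** Each copy of a starter or guide forms a part containing its two signed items. At most one of the two may be selected.

Targets have only the sign $+$. The targets of phase $j$ are divided into *contested* parts with $p$ targets each. Every such part also contains $2J$ decoys of phase $j$, one for each level and sign. From a contested part, one may select either a set of targets or a single decoy.

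A basis of any subset contains between $1$ and $p$ items from each part that the subset meets. Hence the constraint is a $p$-system. For $p=1$, it is a partition matroid.

**Schedule.** The intended run consists of these stages:

1. the starters;
2. the guides of phase $0$;
3. for $j=1,\dots,m$, the guides of phase $j$, followed by the decoys of phase $j$.

A stage selects one item of its type from each of its parts, in any order. For a set $S$, define

$$B=I+\sum\nolimits_{v\in S}c_vc_v^T,\qquad h=\sum\nolimits_{v\in S}\pm\zeta_vc_v,\qquad A(c)=\|B^{-1}c\|,$$

where the signs are those of the items. The matrix $B$ acts on $z^\perp$ and is block diagonal. An item $\zeta z\pm c$ is *corrective* if $\pm h^Tc\le0$. We call $S$ *regular* if it arises by following an initial segment of the schedule with corrective items.

Within one stage and one block, the selected base vectors are parallel. In a wide block they are identical and even in number, so that block's component of $h$ returns to zero at the end of the stage. Two properties follow for every regular set:

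- If $c$ is a base vector of the current stage, then the component of $h$ in its block is a multiple of $c$.
- Every block component of $h$ has norm at most $\sqrt{s/N}$. Since $N\ge WL_0\ge8s(q+m+1)$, this gives $\|h\|\le1/2$.

The next lemma shows that $A(c)$ essentially determines the gain, and that greedy prefers corrective signs.

**Lemma 3.** *Let $S$ be regular, with $|S|=i$.*

*(a) If $i\ge3$, every item $v\notin S$ with base vector $c$ satisfies*

$$\frac1{\sqrt2}\Big(A(c)-\frac2{i\sqrt s}\Big)\le\sqrt{f_S(v)}\le A(c)+\frac2{i\sqrt s}.$$

*(b) A feasible item of the current stage that is not corrective has strictly smaller gain than its oppositely signed copy.*

*Proof.* Let $Z=1+\sum_{v\in S}\zeta_v^2-h^TB^{-1}h$, so that $Z>3is/4$. For $x=\zeta z\pm c$, block elimination gives

$$P_Sx=t_\pm z\pm B^{-1}c-t_\pm B^{-1}h,\qquad x^TP_Sx=c^TB^{-1}c+t_\pm^2Z,$$

where $t_\pm=(\zeta\mp h^TB^{-1}c)/Z$. Since $|h^TB^{-1}c|\le\sqrt s/4<\zeta$, we have $0<t_\pm\le5\sqrt s/(4Z)$.

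For $i\ge3$, it follows that $\|P_Sx\mp B^{-1}c\|\le t_\pm\sqrt{5/4}\le2/(i\sqrt s)$. Also, $x^TP_Sx\le1/4+25/(12i)\le1$. Equation (1) now gives (a).

For (b), let $\nu c$ be the component of $h$ in the block of $c$. By symmetry, assume $\nu>0$, so that the sign $-$ is corrective. Put $a=c^TB^{-1}c$, $A=A(c)$ and $E=1+\|B^{-1}h\|^2$. The numerators and denominators in (1) are

$$F_\pm=A^2\mp2\nu t_\pm A^2+t_\pm^2E,\qquad D_\pm=1+a+t_\pm^2Z .$$

Since $t_--t_+=2\nu a/Z$, we get

$$D_--D_+=2\nu a(t_-+t_+)>0,\qquad F_--F_+=(A^2/a+E/Z)(D_--D_+).$$

Moreover, $F_+\le A^2+t_+^2E<(A^2/a+E/Z)D_+$. Hence $F_-/D_->F_+/D_+$. □

The error in Lemma 3(a) is too large during the first stage, which we treat directly.

**Lemma 4.** *If $S$ is regular and $1\le|S|<N$, then every feasible item of maximum gain is a starter.*

*Proof.* Let $i=|S|$ and $r=1/N$. The matrix $P_S$ is the identity on the orthogonal complement of $\operatorname{span}(z,b_0)$. Write its restriction to this plane as $\left(\begin{smallmatrix}a&e\\ e&b\end{smallmatrix}\right)$, and let $G=s(a^2+e^2)/(1+sa)$. An item that is not a starter has gain

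$$\frac{\zeta^2(a^2+e^2)+\|c\|^2}{1+\zeta^2a+\|c\|^2}<G+\|c\|^2\le G+\frac rW .$$

The larger gain of the two signed starters is at least the sum of their numerators in (1) divided by the sum of their denominators. This quotient is

$$\frac{s(a^2+e^2)+r(b^2-a^2)}{1+sa+r(b-a)}=G+\frac{r(b-a)(a+b-G)}{1+sa+r(b-a)}.\tag{3}$$

The denominator is at most $1+s$. The diagonal entries of $I+\Sigma_S$ in the plane are $1+i(s-r)$ and $1+ir\le2$. Thus $b\ge1/2$, and

$$b-a=b\,\frac{i(s-2r)}{1+i(s-r)}\ge\frac s{4(1+s)}.$$

Finally, $e^2\le ab$ implies $a+b-G\ge(a+b)/(1+sa)\ge1/(2(1+s))$. So (3) is at least $G+rs/(8(1+s)^3)\ge G+r/W$. □

We next follow the moving mean.

**Lemma 5.** *Let $S$ be regular, with the current stage in phase $j\ge1$. Feasible items satisfy the following bounds.*

*(a) Items of later phases have $A(c)\le2^{10}\sqrt{g_{j+1}}$.*

*(b) Guides of phase $j$ have $A(c)\ge32\sqrt{g_j}$.*

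*(c) Targets of phase $j$ have $A(c)\le8\sqrt{g_j}$. During the decoy stage, they have $A(c)\le\sqrt{g_{j+1}}$.*

*(d) Decoys of phase $j$ have $\|c\|/2\le A(c)\le\|c\|\le\sqrt{g_j}$.*

*Proof.* Fix a wide block, and write its selected base vectors as $\sqrt{r_v}(1,y_v)$. Define

$$L=1+\sum r_v,\qquad\bar y=\frac1L\sum r_vy_v,\qquad Q=I+\sum r_vy_vy_v^T-L\bar y\bar y^T .$$

The guides of phase $0$ have total weight $\sum r_v=L_0-1$, and those of phase $j'\ge1$ have total weight $L_{j'-1}$. Therefore

$$\sum r_v\|y_v\|^2\le\sum_{j'=1}^m6L_{j'-1}\omega_{j'}^2=3m\varepsilon=1/C.\tag{4}$$

The Cauchy–Schwarz inequality gives $Q\succeq I$, and (4) gives $Q\preceq2I$. If guides of phase $j$ with total weight $\ell\in[0,L_{j-1}]$ have been selected in this block, then

$$L=L_{j-1}+\ell,\qquad\bar y=u_{j-1}+\frac{2\ell}{L_{j-1}+\ell}(u_j-u_{j-1}).$$

So $\bar y$ lies on the segment from $u_{j-1}$ to $u_j$, and $\|\bar y\|\le\sqrt2\,\omega_j\le1$.

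Direct multiplication shows that $B^{-1}(1,w)=(1/L-\bar y^Ty,\;y)$, where $y=Q^{-1}(w-\bar y)$. Hence

$$\tfrac12\|w-\bar y\|\le\|B^{-1}(1,w)\|\le1/L+2\|w-\bar y\|.\tag{5}$$

Part (b) follows because $\|w_j-\bar y\|\ge\|u_j-u_{j-1}\|\ge\omega_j$.

Now let $w=u_{j'}$ with $j'\ge j$, or $w=w_{j'}$ with $j'>j$. Then $\|w\|\le\sqrt3\,\omega_j$. Also $1/L\le2/L_j\le\omega_j$, so the right side of (5) is at most $8\omega_j$. This proves the first claim of (c). For guides and targets of a phase $j'>j$, it gives

$$A(c)\le512\sqrt{g_j(2/R)^{j'-j}}\le2^{10}\sqrt{g_{j+1}}.$$

Later decoys have $A(c)\le\|c\|\le2^{13}\sqrt{g_{j+2}}\le\sqrt{g_{j+1}}$. This proves (a).

During the decoy stage, $\bar y=u_j$ and $L=L_j$ in every wide block. By (5), a target of phase $j$ then has

$$A(c)\le\frac{\sqrt{g_j}}{\omega_jL_j}=\sqrt{\frac{g_j}{2^jR}}\le\sqrt{g_{j+1}},$$

which completes (c).

Finally, phase $j$ has $qC/(pg_j)$ contested parts, and its decoys have $\|c\|^2\le2^{26}g_{j+1}\le g_j$. Thus $1\le b_j^TBb_j\le1+2^{26}qC/(pR)\le2$, which proves (d). □

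**Lemma 6.** *Let $S$ be a nonempty regular set that has not completed the schedule. Adding any feasible item of maximum gain keeps $S$ regular. In a decoy stage, every feasible decoy of that stage with level $l$ has at least $l/(10J)$ times the maximum gain.*

*Proof.* By Lemma 3(b), the first claim holds once every maximizer is known to belong to the current stage. Lemma 4 handles the starters.

During phase $j\ge0$, with $i=|S|$, we claim that the error in Lemma 3(a) satisfies

$$\frac2{i\sqrt s}\le\sqrt{g_{j+1}/J}.\tag{6}$$

As $W\ge4/s$, it suffices to prove $i^2\ge JW/g_{j+1}$. For $j\le1$, we have $i\ge N$ and $JW/g_2=JW^2NL_0^4R^2\le N^2$. For $j\ge2$, the guides of phase $j-1$ give $i\ge\varepsilon/(2^{13}g_{j-1})\ge1/(L_0g_{j-1})$. Hence

$$i^2\ge\frac1{L_0^2R^2g_{j-1}g_{j+1}}\ge\frac N{g_{j+1}}\ge\frac{JW}{g_{j+1}},$$

and (6) holds.

Define a threshold $\lambda$ as follows:

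- $\lambda=L_0\sqrt{g_0}/4$ in phase $0$;
- $\lambda=8\sqrt{g_j}$ in the guide stage of phase $j\ge1$;
- $\lambda=2^{10}\sqrt{g_{j+1}}$ in the decoy stage of phase $j$.

In each case, some feasible item of the stage has $A(c)\ge4\lambda$. Every feasible item outside the stage, including every feasible target, has $A(c)\le\lambda$. For $j\ge1$, these statements follow from Lemma 5. In phase $0$, a guide has $A(c)\ge\|c\|/L_0=4\lambda$, and (2) bounds the other items.

The error (6) is at most $\lambda/2$, and $3.5\lambda/\sqrt2>1.5\lambda$. By Lemma 3(a), every maximizer therefore belongs to the current stage.

For the second claim, let $\eta=2^{26}g_{j+1}$. Lemmas 3(a) and 5(d), together with (6), show that a decoy of level $l$ has gain at least

$$\tfrac12\big(\tfrac12-2^{-13}\big)^2\,l\eta/J\ge l\eta/(9J).$$

They also show that the maximum gain is at most $(1+2^{-13})^2\eta\le10\eta/9$. □

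**Theorem 2.** *Let $s>0$, let $\mathcal D$ be any distribution on $(0,1]$ with mean $\mu$, and let $p,m,q,C$ and $R\ge2^{26}qC$ be positive integers. There is a design instance with SNR $s$, a $p$-system constraint, dimension $(q+1)(m+1)+1$ and*

$$n\le p\lceil1/\mu\rceil^2W^3m^{10}R^{m+22}$$

*items, where $W=\lceil8(1+s)^3/s\rceil$, together with a choice rule, such that*

$$OPT\ge\frac{C}{C+1}\,qm,\qquad\mathbb E[f(S)]\le q+2+\frac qC+\frac{2^{30}\mu\,mqC}{pR}.$$

*Proof.* We use the instance above. Counting the items gives

$$n\le5JqC\sum_{j=0}^m\frac1{g_j}\le\frac{JR}{g_m}=2^{14}pJ^2W^3L_0^{10}R^{m+1}.$$

The stated size bound follows from $L_0\le mR^2$.

The set $O$ of all targets is independent. Combining identical targets, write $\Sigma_O=YY^T$, where $Y$ has $qm$ columns. Each column has an entry $\sqrt C$ in a coordinate where all other columns vanish. Thus $Y^TY\succeq CI$, and $f(O)\ge qmC/(C+1)$.

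All singletons have the same value, so the choice rule may begin with a starter. Outside the decoy stages, it takes an item of maximum gain. In a decoy stage, it computes $l=\lceil10\xi J\rceil$. If $l\le J$, it takes a corrective decoy of that stage with level $l$. Otherwise, it takes an item of maximum gain. By Lemma 6, these choices are allowed and the run follows the schedule. At the end of the schedule, no item can be added.

In both cases, the decoy selected in phase $j$ has

$$\|c\|^2\le(10\xi+1/J)\,2^{26}g_{j+1}.$$

The expectation of the right side is at most $2^{30}\mu g_{j+1}$, and phase $j$ has exactly $qC/(pg_j)$ such steps.

We now apply Lemma 1(c). The coordinates $z$, $b_0$ and the first coordinates of the wide blocks contribute at most $q+2$. By (4), the other coordinates of the wide blocks contribute at most $q/C$. Each of $b_1,\dots,b_m$ contributes at most $2^{30}\mu qC/(pR)$ in expectation. □

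**Remark 2.** *For exact greedy, only the first tie matters, and normalization makes that tie unavoidable. By Lemma 6, every run that begins with a starter follows the schedule and obeys the bound of Theorem 2.*

## 5 Tight Approximation Ratios

We now combine Theorems 1 and 2, beginning with fixed $s$, $p$ and $\mathcal D$.

**Theorem 3.** *Fix $s>0$, an integer $p\ge1$ and a distribution $\mathcal D$. As $k\to\infty$ and $\kappa\to\infty$, respectively,*

$$\rho_{\rm rank}(k)=(1+o(1))\frac{\ln\ln k}{\ln k},\qquad\rho_{\rm spec}(\kappa)=(1+o(1))\frac{\ln\ln\kappa}{\ln\kappa}.$$

*For every fixed $\gamma\in(0,1)$, the first expression is also the worst-case ratio over all monotone subadditive functions with submodularity ratio at least $\gamma$.*

*Proof.* For the guarantees, let $K=k$ or $K=1+\kappa$, and put $\ell=\ln K$. Apply Theorem 1 with $R=\ell/(\ln\ell)^2$ and $m=\lceil\ell/\ln R\rceil+1$. Then $K/(\gamma R^m)\to0$, $m=(1+o(1))\ell/\ln\ell$, and $pR/(\gamma\mu)=o(m)$.

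For the examples, put $\ell=\ln k$ or $\ell=\ln(\kappa/s)$. Apply Theorem 2 with

$$R=\lceil\ell\rceil,\qquad q=C=\lceil\sqrt{\ln\ell}\,\rceil,\qquad m=\lfloor(\ell-\sqrt\ell)/\ln R\rfloor .$$

For large $\ell$, its hypothesis holds, and $\ln n\le\ell-\sqrt\ell+O(\ln\ell)\le\ell$. The rank is at most $n$, and $s\,\sigma_1^2(X)\le sn$, so the instance belongs to the required class. Since $mC/R\to0$, we have $\mathbb E[f(S)]\le(1+o(1))q$, while $OPT\ge(1-o(1))qm$. The ratio is therefore at most $(1+o(1))\ln\ell/\ell$.

For the last statement, use the same examples with $s=1/\gamma-1$ and apply Lemma 1. □

**Remark 3.** *For exact greedy on matroids and fixed $\gamma<1$, subadditivity thus changes the worst-case ratio from $\Theta(k^{-1/2})$ [Zhang et al., 2026] to $(1+o(1))\ln\ln k/\ln k$. At $\gamma=1$, the ratio is $1/2$ [Fisher et al., 1978].*

The next theorem shows how large $p/\mu$ must be before it affects the ratio.

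**Theorem 4.** *Fix $s>0$ and let $W=\lceil8(1+s)^3/s\rceil$. For every integer $p\ge1$, every $\mathcal D$ and every $k\ge16W^6(p/\mu)^4$,*

$$\frac1{\rho_{\rm rank}(k)}=\Theta\Big(\frac p\mu+\frac{\ln k}{\ln(2+(\mu/p)\ln k)}\Big),$$

*where the implied constants depend only on $s$.*

*Proof.* Put $a=p/\mu$, $\ell=\ln k$ and $y=2+\ell/a$. Apply Theorem 1 with $R=\sqrt y$ and $m=\lceil\ln(2(1+s)k)/\ln R\rceil$. The numerator is at least $1/2$, and $m=O(1+\ell/\ln y)$. Moreover, $a\sqrt y\le ay/\ln y\le3a+\ell/\ln y$. Hence $1/\rho_{\rm rank}(k)=O(a+\ell/\ln y)$.

To show that the second term is necessary, let $q=C=1$, $R=2^{26}\lceil y\rceil$ and $m=\lfloor\ell/(48\ln R)\rfloor$. If $m\ge1$, Theorem 2 gives an instance with $n\le4a^2W^3R^{24m}\le k$ and $OPT\ge m/2$. Since $aR\ge2^{26}\ell$, it also gives $\mathbb E[f(S)]\le5$. In all cases,

$$1/\rho_{\rm rank}(k)\ge\max\{1,m/10\}=\Omega(\ell/\ln y).$$

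For the first term, take $T=\lceil1/(\mu s)\rceil$ contested parts. Each has $p$ targets and one decoy of each level $l\le J=\lceil1/\mu\rceil$. The rank is $pT\le k$. Give every item $v$ its own coordinate $e_v$, and add one shared coordinate $z$. A target is $\sqrt s\,e_v$, and a decoy of level $l$ is $\sqrt{s-ls/J}\,z+\sqrt{ls/J}\,e_v$.

By (1), every gain is at most $s/(1+s)$, while a decoy of level $l$ has gain at least $(l/J)\,s/(1+s)$. The algorithm may therefore always take a decoy of level $\lceil\xi J\rceil$. Lemma 1(c) gives $\mathbb E[f(S)]\le1+2\mu sT\le3\mu sT$. Since $OPT\ge pTs/(1+s)$, we obtain $1/\rho_{\rm rank}(k)\ge a/(3(1+s))$. □

Finally, the hard instances have small dimension, which gives a comparison with choosing an arbitrary basis.

**Theorem 5.** *For every $s>0$, integer $p\ge1$, distribution $\mathcal D$ and $d\ge5$,*

$$\frac1{\max\{d,p\}}\le\rho_{\rm dim}(d)\le\frac6{d-4}.$$

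*The lower bound holds for every basis of $V$.*

*Proof.* Let $\varphi(t)=t/(1+t)$, so that $f(S)$ is the sum of $\varphi$ over the eigenvalues of $\Sigma_S$. For any basis $S$, concavity gives $f(S)\ge\varphi(s|S|)$ and

$$OPT\le d\,\varphi(sp|S|/d)\le\max\{d,p\}\,\varphi(s|S|).$$

For the upper bound, apply Theorem 2 with $q=1$ and $m=\lfloor(d-3)/2\rfloor$. Letting $R\to\infty$ and then $C\to\infty$ gives $\rho_{\rm dim}(d)\le3/m\le6/(d-4)$. □

## 6 Conclusion

We have determined the worst-case behavior of stochastic greedy selection over $p$-systems, for integer $p$, in Bayesian A-optimal design with an isotropic prior, normalized observations and fixed SNR. For fixed $p$ and $\mathcal D$, the guarantee of order $\kappa^{-4}$ in [Qian *et al.*, 2018] improves to $(1+o(1))\ln\ln\kappa/\ln\kappa$, and no further. The remaining loss occurs even with exact steps, a partition matroid and arbitrarily small SNR. Our guarantee relies on subadditivity, and we make no claim about it for non-isotropic priors.

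## References

[Chamon *et al.*, 2020] L. F. O. Chamon, A. Amice, and A. Ribeiro. Approximately supermodular scheduling subject to matroid constraints. *arXiv:2003.08841*, 2020.

[Chen *et al.*, 2018] L. Chen, M. Feldman, and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? In *ICML*, 2018.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.

[Feldman and Ward, 2026] M. Feldman and J. Ward. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. *arXiv:2609.05008*, 2026.

[Fisher *et al.*, 1978] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions – II. *Polyhedral Combinatorics*, pages 73–87, 1978.

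[Gatmiry and Gomez-Rodriguez, 2018] K. Gatmiry and M. Gomez-Rodriguez. Non-submodular function maximization subject to a matroid constraint, with applications. *arXiv:1811.07863*, 2018.

[Harshaw *et al.*, 2019] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, pages 2634–2643, 2019.

[Hassidim and Singer, 2017] A. Hassidim and Y. Singer. Robust guarantees of stochastic greedy algorithms. In *ICML*, pages 1424–1432, 2017.

[Mussmann, 2026] S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. *arXiv:2607.06642*, 2026.

[Qian *et al.*, 2018] C. Qian, Y. Yu, and K. Tang. Approximation guarantees of stochastic greedy algorithms for subset selection. In *IJCAI*, 2018.

[Rotfel'd, 1969] S. Yu. Rotfel'd. The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics*, 3:73–78, 1969.

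[Thiery and Ward, 2022] T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. In *COLT*, pages 3605–3634, 2022.

[Zhang *et al.*, 2026] Q. Zhang, S. Fu, S. Chen, C. Qian, and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? *arXiv:2610.26967*, 2026.
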